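# The Price of the Causal Mask: A Sharp Logarithmic Penalty for Stacked Covariance Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a long context, a softmax head reads out the input covariance, and a residual stack of such heads imitates gradient descent for linear regression. Under a causal mask, however, every layer also inherits the errors made at early positions. We ask whether any choice of depth and value weights restores the parametric risk $1/t$ at context length $t$ when the covariate scale is unknown, and we show that it does not. (i) For Gaussian or spherical covariates and noisy labels, every such stack has worst-case excess risk at least of order $(\log t)/t$, at any width and any depth up to a small power of $t$. (ii) For spherical covariates we find the exact constant, an arithmetic–geometric mean, and attain it at logarithmic depth. (iii) With the mask removed, the same heads achieve $O(1/t)$. The mechanism is Bode's waterbed effect, acting along the logarithm of token position.

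## 1 Introduction

Transformers can fit a linear model to examples placed in their prompt. A standard explanation is that successive layers carry out successive steps of an optimization algorithm (von Oswald et al., 2023).

Xu and Fang (2026) obtain this picture for causal softmax attention. They show that a head converges to a linear readout of the input covariance. They then stack heads whose queries and keys read the covariate, and identify $K$ layers with $K$ steps of population gradient descent. The identification rests on their Assumption 4.3, which applies the long-context approximation at every position of the prompt, including the first few.

This leaves a statistical question. If the covariance is unknown, the depth must grow with the context in order to remove the optimization bias. Each added layer then averages estimates formed from shorter prefixes. How accurate can the stack be once these errors are counted, and its depth and value weights are chosen as well as possible?

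We show that the optimal rate is $(\log t)/t$. Suppose the gain $\rho$ of one head on linear functions is known only to lie in $[a,b]$, and the label noise has variance $\sigma^2$. For spherical covariates the optimal excess risk is asymptotic to

$$
c_\star\,\sigma^2D(\rho)\,\frac{\log t}{t},\qquad
c_\star:=\frac1\pi\,\mathrm{AGM}\Big(\frac1a+\frac1b-1,\ \frac1a-\frac1b\Big). \tag{1}
$$

Here AGM is the arithmetic–geometric mean and $D(\rho)$ is the trace of the population attention operator.

We make three contributions.

1. We prove that (1) is a lower bound for both Gaussian and spherical covariates. The value weights are arbitrary, with no stability or norm condition.
2. We attain (1) for spherical covariates. We also show that, for these covariates, the original constant-step stack has the optimal order for steps below $1$ and loses it for steps above $1$.
3. We construct an unmasked stack with risk $O(1/t)$, which identifies the mask as the cause of the logarithm.

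## 2 Related work

**Attention as an optimizer.** Von Oswald et al. (2023) realize gradient descent with linear attention, and Cheng et al. (2024) relate softmax attention to functional gradient descent. The closest negative result is that of Ding et al. (2024). They show that a particular causal linear-attention iteration converges in depth to online gradient descent with non-decaying steps. That result concerns the infinite-depth limit of one construction, so it leaves room for early stopping, step schedules and momentum. Our lower bound covers all of these for softmax attention and determines the optimal risk.

**Long-context rates.** Yang (2026) obtains sharp rates for a single Gaussian head. At moderate score strength its squared error at the last position is of order $1/t$ under either mask. A logarithm appears there upon averaging the errors $1/j$ over positions. Our logarithm occurs at the last position and is created by depth.

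**Cesàro averaging and classical tools.** Chowdhury (2026) studies position bias by modelling causal attention as the Cesàro matrix, and computes its powers. The profile $g$ below is a linear combination of those kernels. We control the actual random softmax matrix uniformly over polynomials of growing degree, and then optimize over the polynomial. We use a Cesàro identity of Brown, Halmos and Shields (1965), the idea of Bode's (1945) sensitivity integral, and Zolotarev's extremal rational functions.

## 3 Theoretical Framework

### 3.1 The stack as a polynomial in the attention matrix

**Notation.** The dimension $d$, the interval $[a,b]\subset(0,1)$ with $a<b$, and $\sigma>0$ are fixed. Positive constants $c,C$ may depend on them and on other fixed parameters. Estimates are uniform in $\rho\in[a,b]$ unless $\rho$ is explicitly fixed. Limits $t\to\infty$ may be taken along any subsequence.

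**Covariates.** We absorb the softmax temperature into the i.i.d. covariates $u_1,\dots,u_t\in\mathbb R^d$. For independent copies $u,v$, put

$$
\kappa(u,v):=e^{u^\top v},\qquad M(u):=\mathbb E_v\,\kappa(u,v)\ge1 .
$$

We consider two designs in which the covariance readout is exactly linear:

$$
\mathbb E_v[\kappa(u,v)\,v]=\rho\,M(u)\,u. \tag{2}
$$

- *Gaussian design.* Here $u\sim N(0,\rho I_d)$, and we require $b\le1/4$.
- *Spherical design.* Here $u$ is uniform on a centred sphere. The gain $\rho$ increases from $0$ to $1$ with the radius, and we index the sphere by $\rho$.

Define

$$
D(\rho):=\mathbb E\frac{\kappa(u,u)}{M(u)},\qquad
\bar D(\rho):=\frac{\mathbb E\,\kappa(u,u)}{\min M},
$$

where the minimum is over the support. In the spherical design $D=\bar D$. In the Gaussian design $D=(1-\rho)^{-d}$ and $\bar D=(1-2\rho)^{-d/2}$.

**Prompt.** Let $f(u)=\beta^\top u$ with $\mathbb Ef^2=1$, and write $f_j=f(u_j)$. The labels are $w_j=f_j+\varepsilon_j$ for $j<t$, and $w_t=0$. The noises are i.i.d., centred, of variance $\sigma^2$, and independent of the covariates.

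**Readout stacks.** The causal attention matrix is

$$
A_{ji}:=\frac{\kappa(u_j,u_i)}{Z_j}\mathbf 1_{i\le j},\qquad Z_j:=\sum_{i\le j}\kappa(u_j,u_i).
$$

A *readout stack* of depth $K$ has states of any width, initialized at $r_j^{(0)}=(w_j,0,\dots,0)$ and updated by

$$
r_j^{(k+1)}=U_kr_j^{(k)}+V_k\sum_iA_{ji}r_i^{(k)} .
$$

It predicts with one coordinate of $r_t^{(K)}$. The matrices $U_k,V_k$ are arbitrary. They may depend on $t,a,b,d,\sigma$, but not on $\rho$ or the data.

By induction, the prediction is $[q(A)w]_t$ for a real polynomial $q$ of degree at most $K$. Since $w_t=0$, we may assume $q(0)=0$. Every such polynomial is realized at width two, with one coordinate holding $A^kw$ and the other accumulating the result. The stack of Xu and Fang, with value step $\eta$, is

$$
q_{\eta,K}(z):=1-(1-\eta z)^K .
$$

With $W_i:=[q(A)]_{ti}$, the excess risk is

$$
\mathcal R_t(q,\rho)=\mathbb E\Big(\sum_{i<t}W_if_i-f_t\Big)^2+\sigma^2\,\mathbb E\sum_{i<t}W_i^2. \tag{3}
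$$

By rotational invariance it does not depend on the direction of $\beta$.

### 3.2 Prediction weights as ordered products

**The population operator.** The feature map $\phi(u):=\bigoplus_{n\ge0}u^{\otimes n}/\sqrt{n!}$ satisfies $\langle\phi(u),\phi(v)\rangle=\kappa(u,v)$. Put $\phi_j:=\phi(u_j)$ and

$$
X_j:=\frac{\phi_j\phi_j^*}{Z_j},\qquad T:=\mathbb E\frac{\phi(u)\phi(u)^*}{M(u)} .
$$

Then $0\preceq X_j\preceq I$, $T\succeq0$ and $\operatorname{tr}T=D(\rho)$.

The nonzero spectrum of $T$ is that of the form $\mathbb E[\kappa(u,v)\psi(u)\psi(v)]$ relative to $\mathbb E[M\psi^2]$. The inequality $2\psi(u)\psi(v)\le\psi(u)^2+\psi(v)^2$ therefore gives $T\preceq I$. The definition of $M$ and (2) give

$$
T\,\mathbb E\phi=\mathbb E\phi,\qquad T\,\mathbb E[f\phi]=\rho\,\mathbb E[f\phi]. \tag{4}
$$

We list the positive eigenvalues of $T$, with multiplicity, as $1=p_0\ge p_1\ge\cdots$.

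**Ordered products.** For $q(z)=\sum_{k\ge1}q_kz^k$ and a power series $F(\zeta)=\sum_kF_k\zeta^k$, set

$$
q[F]:=\sum_{k\ge1}q_kF_{k-1},\qquad
g(\tau):=q[e^{\zeta\tau}]=\sum_{k\ge1}\frac{q_k\tau^{k-1}}{(k-1)!}.
$$

Expanding $[A^k]_{ti}$ over paths $t\ge j_1\ge\dots\ge j_{k-1}\ge i$ gives

$$
W_i=\frac{\langle\phi_t,q[\Pi_i]\phi_i\rangle}{Z_t},\qquad
\Pi_i(\zeta):=(I-\zeta X_t)^{-1}\cdots(I-\zeta X_i)^{-1}. \tag{5}
$$

Let $\Pi_i^\circ$ be the same product with $T/j$ in place of $X_j$. Put $s_i:=\log\frac{t+1}{i}$ and $Y_j:=T\log\frac{j+1}{j}$.

For $\log^2t\le\Lambda\le t^{1/4}$, let $\mathcal G_\Lambda$ be the event that

$$
\Big\|\sum_{j=l}^m(X_j-Y_j)\Big\|\le\frac{\Lambda}{\sqrt l}\quad(1\le l\le m\le t),\qquad
\sum_{j\le t}\|X_j\|\le\Lambda,\qquad
\Big|\frac{tM(u_t)}{Z_t}-1\Big|\le\frac\Lambda{\sqrt t}.
$$

The next two lemmas are proved in Appendix A.1.

**Lemma 3.1 (Concentration).** *In the Gaussian design, $\mathbb P(\mathcal G_\Lambda^c)\le C\Lambda^{-1}\log t$. In the spherical design, this probability decays faster than every power of $t$.*

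**Lemma 3.2 (Averaging).** *Let $R\ge1$, and suppose $R^2\Lambda^2i^{-1/2}$ is below a small absolute constant. On $\mathcal G_\Lambda$, the function $\Pi_i$ is holomorphic near $\{|\zeta|\le R\}$, and there*

$$
\|\Pi_i(\zeta)-e^{\zeta s_iT}\|\le CR^2\Lambda^2i^{-1/2}\,e^{s_i(\operatorname{Re}\zeta)_+}.
$$

*The same holds for $\Pi_i^\circ$.*

The coefficients of $q$ can be arbitrarily large. The following lemma bounds the approximation error using only those values of $g$ that the prompt can see.

**Lemma 3.3 (Coefficient-free error bound).** *Let $\deg q\le K$, $R=4K^2$ and $s\ge1$. Suppose $F$ is holomorphic near $\{|\zeta|\le R\}$ and satisfies $\|F(\zeta)\|\le\epsilon e^{s(\operatorname{Re}\zeta)_+}$ there. Then*

$$
\|q[F]\|\le\epsilon Rs\max_{[0,s]}|g| .
$$

*Proof.* Normalize $\max_{[0,s]}|g|=1$ and put $B_\tau(\zeta):=\sum_kg^{(k)}(\tau)\zeta^{-k-1}$. Markov's polynomial inequality gives $|g^{(k)}|\le(2K^2)^k$ on $[0,s]$. Hence $|B_0|,|B_s|\le2/R$ on $|\zeta|=R$. The residue theorem and integration by parts give

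$$
q[F]=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}B_0F\,d\zeta,\qquad
B_0(\zeta)=\int_0^sg(\tau)e^{-\zeta\tau}d\tau+e^{-s\zeta}B_s(\zeta).
$$

The left semicircle contributes at most $\epsilon$. So does the term $e^{-s\zeta}B_s$ on the right semicircle. The remaining term is entire, so we move its contour to the vertical diameter, where it contributes at most $\epsilon Rs/\pi$. Finally, $2+Rs/\pi\le Rs$. ∎

## 4 Causal depth costs a logarithm

### 4.1 The lower bound

**Theorem 4.1 (Logarithmic penalty).** *In either design, let $q_t$ be readout stacks of depth $t^{o(1)}$ with $\sup_{\rho\in[a,b]}\mathcal R_t(q_t,\rho)\le t^{-1+o(1)}$. Then, for every $\rho\in[a,b]$,*

$$
\liminf_{t\to\infty}\frac{t}{\log t}\,\mathcal R_t(q_t,\rho)\ \ge\ c_\star\sigma^2D(\rho).
$$

The proof is given in Appendix A.2. A stack that is nearly parametric throughout the interval thus pays the penalty at every point of it.

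**Corollary 4.2 (Polynomial depth does not help).** *In either design, for each $\epsilon>0$ there is $\gamma>0$ such that, for all large $t$,*

$$
\inf_{\deg q\le t^\gamma}\ \sup_{\rho\in[a,b]}\frac{\mathcal R_t(q,\rho)}{D(\rho)}\ \ge\ (c_\star-\epsilon)\,\sigma^2\,\frac{\log t}{t}.
$$

*Proof.* Otherwise there are $t_n\to\infty$ and violating polynomials of degree at most $t_n^{1/n}$. These contradict Theorem 4.1. ∎

Any larger class of covariate laws inherits the $(\log t)/t$ lower bound. An example is the class of all Gaussians with covariance between $aI$ and $bI$.

### 4.2 The waterbed effect

Token $i$ receives a weight governed by $g$ at its logarithmic age $s_i$. The bias is approximately one minus the Laplace transform of $g$ at $1/\rho$, and the variance is a weighted integral of $g^2$. We now show that these cannot both be small.

Set $x_-:=1/b-1/2$ and $x_+:=1/a-1/2$. Let $\mathsf K$ be the complete elliptic integral of the first kind with modulus $x_-/x_+$, and let $\mathsf K'$ be the complementary integral. Gauss's AGM formula gives

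$$
c_\star=\frac{x_+}{2\mathsf K}.
$$

**Lemma 4.3 (Waterbed inequality).** *Let $g_t\in C^1[0,\ell_t]$ and $S(\zeta):=1-\int_0^{\ell_t}g_t(\tau)e^{-\zeta\tau}d\tau$. Suppose that, for some $\alpha>0$,*

$$
\sup_{\operatorname{Re}\zeta\ge1/2}|S|\le t^{o(1)},\qquad \sup_{[1/b,1/a]}|S|\le t^{-\alpha/2+o(1)} .
$$

*Then, for every fixed $\theta>1/a$,*

$$
\liminf_{t\to\infty}\frac1{\log t}\int_0^{\ell_t}g_t(\tau)^2e^{-2\theta\tau}d\tau\ge\alpha c_\star .
$$

*Proof.* *Smallness spreads.* Let $\omega$ be the harmonic measure of the slit $[1/b,1/a]$ in the half-plane $\operatorname{Re}\zeta>1/2$. The maximum principle gives, uniformly in $\zeta$,

$$
\log|S(\zeta)|\le\big(o(1)-\tfrac\alpha2\,\omega(\zeta)\big)\log t. \tag{6}
$$

The Schwarz–Christoffel map

$$
x\mapsto\int_0^x\big[(x_-^2-y^2)(x_+^2-y^2)\big]^{-1/2}dy
$$

sends the first quadrant onto a rectangle of width $\mathsf K/x_+$. The imaginary axis and $[x_-,x_+]$ go to its two vertical sides. Its real part, divided by the width and reflected across the real axis, is therefore $\omega(1/2+x)$. For real $x\to\infty$,

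$$
\omega(\tfrac12+x)=\frac{x_+}{\mathsf K}\int_x^\infty\frac{dy}{\sqrt{(y^2-x_-^2)(y^2-x_+^2)}}\sim\frac{2c_\star}{x}.
$$

Poisson's formula in $\operatorname{Re}\zeta>\theta$ and monotone convergence now give $\int_{\mathbb R}\omega(\theta+\mathrm iy)\,dy=2\pi c_\star$.

*Smallness costs energy.* Put $G:=1-S$. For fixed $t$, we have $G=O(1/|\zeta|)$ on $\operatorname{Re}\zeta\ge\theta$. Thus $Se^G$ is bounded and holomorphic there, and $\log|Se^G|=O(|\zeta|^{-2})$ at infinity. Apply Poisson's inequality at $\theta+x$, multiply by $x$, and let $x\to\infty$. This gives

$$
\int_{\mathbb R}\log|Se^G|(\theta+\mathrm iy)\,dy\ge0 .
$$

Pointwise, $|G|^2=(|S|^2-1-\log|S|^2)+2\log|Se^G|$, and the bracket is nonnegative. By Plancherel,

$$
\int_0^{\ell_t}g_t^2e^{-2\theta\tau}d\tau=\frac1{2\pi}\int_{\mathbb R}|G(\theta+\mathrm iy)|^2dy
\ge\frac1{2\pi}\int_{\mathbb R}\big(-1-2\log|S(\theta+\mathrm iy)|\big)_+dy .
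$$

Divide by $\log t$ and apply (6) and Fatou's lemma. ∎

### 4.3 Steps larger than one fail

Population gradient descent is stable for all $\eta<2/b$, which is the range in Proposition 4.4 of Xu and Fang. That proposition keeps the depth fixed. When the depth grows, the usable range is smaller and does not depend on $b$.

**Proposition 4.4 (Step-size threshold).** *In either design, fix $\eta>1$. No sequence of depths $K=t^{o(1)}$ achieves $\sup_\rho\mathcal R_t(q_{\eta,K},\rho)\le t^{-1+o(1)}$.*

The proof is given in Appendix A.3.

## 5 Optimal stacks with and without the mask

### 5.1 Attaining the bound

Put

$$
\mathbb D:=\{|z-1|\le1\},\qquad V(q):=\int_0^\infty g(\tau)^2e^{-\tau}d\tau .
$$

The Laplace transform of $g$ is $q(1/\zeta)$. On any line $\zeta=\theta+\mathrm iy$ with $\theta>0$, contour integration gives $\int\operatorname{Re}q(1/\zeta)\,dy=\pi q'(0)$. Hence

$$
\int_0^\infty g^2e^{-2\theta\tau}d\tau=\frac1{2\pi}\int|q(1/\zeta)|^2dy
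=q'(0)+\frac1{2\pi}\int\big(|1-q(1/\zeta)|^2-1\big)dy. \tag{7}
$$

The second equality also holds for real rational $q$ with $q(0)=0$, provided $q(1/\zeta)$ has no pole in $\operatorname{Re}\zeta\ge\theta$.

**Lemma 5.1 (Risk of a stable stack).** *Let $q=q_t$ have degree $O(\log t)$, with $|q|\le C$ on $\mathbb D$ and $|1-q|\le Ct^{-1/2}$ on $[a,b]$. Assume one of the following.*

*(i) The design is spherical and, for some fixed $r,c>0$,*

$$
(1+|q(z)|)\,t^{(\operatorname{Re}1/z)_+}\le Ct^{1/2-c}\qquad\text{on }|z-1|=1+r. \tag{8}
$$

*(ii) The design is Gaussian with $b\le1/40$, and $q=q_{\eta,K}$ for a sufficiently small fixed $\eta>0$.*

*Then $t\,\mathcal R_t(q,\rho)\le(1+o(1))\,\sigma^2\bar D(\rho)V(q)+O(1)$.*

The proof is given in Appendix A.4.

**Theorem 5.2 (Sharpness).**

*(a) In the spherical design there are stacks of width two and depth $O(\log t)$ such that, uniformly on $[a,b]$,*

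$$
\mathcal R_t(q_t,\rho)\le(c_\star+o(1))\,\sigma^2D(\rho)\,\frac{\log t}{t}.
$$

*(b) Let $K=\lceil(\log t)/(2a\eta)\rceil$. Then*

$$
\mathcal R_t(q_{\eta,K},\rho)\le\Big(\frac1{2a}+o(1)\Big)\sigma^2\bar D(\rho)\,\frac{\log t}{t}.
$$

*This holds in the spherical design for every fixed $\eta\in(0,1)$. It holds in the Gaussian design for $b\le1/40$ and small fixed $\eta$.*

*Proof.* *Part (b).* We have $|1-\eta z|\le1$ whenever $\operatorname{Re}(1/z)\ge\eta/2$, and in particular on $\mathbb D$. So (7) gives $V(q)\le\eta K$. Also $(1-\eta\rho)^K\le t^{-1/2}$.

On the circle in (8), $\operatorname{Re}(1/z)\le1/(2+r)$. This proves (8) where $\operatorname{Re}(1/z)\ge\eta/2$. Elsewhere on the circle, the left side of (8) is at most $C(1+r)^Kt^{\eta/2}$, which suffices for small $r$. Apply Lemma 5.1.

*Part (a): the rational filter.* We use Zolotarev's theorem in the following form (Akhiezer, 1990; Beckermann and Townsend, 2017, §3). Let dn be the Jacobi function with modulus $\sqrt{1-x_-^2/x_+^2}$. The points

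$$
x_l:=x_+\operatorname{dn}\Big(\frac{2l-1}{2m}\mathsf K'\Big)\in[x_-,x_+],\qquad 1\le l\le m,
$$

satisfy

$$
\max_{x\in[x_-,x_+]}\prod_{l=1}^m\Big|\frac{x-x_l}{x+x_l}\Big|\le2e^{-\pi m\mathsf K/\mathsf K'} .
$$

Take $m:=\lceil\mathsf K'\log t/(2\pi\mathsf K)\rceil$ and define

$$
q_*(z):=1-\prod_{l=1}^m\frac{x-x_l}{x+x_l},\qquad x=\frac1z-\frac12 .
$$

Then $q_*(0)=0$, $|1-q_*|\le2t^{-1/2}$ on $[a,b]$, and $|1-q_*|=1$ on $\partial\mathbb D$.

The function dn is monotone on $[0,\mathsf K']$ with integral $\pi/2$, and $x_lx_{m+1-l}=x_-x_+$. Using also $x_->1/2$ and $\mathsf K\ge\pi/2$, we get

$$
q_*'(0)=2\sum_lx_l=c_\star\log t+O(1),\qquad
2\sum_l\frac1{x_l}=\frac{\log t}{2x_-\mathsf K}+O(1)\le\frac2\pi\log t+O(1). \tag{9}
$$

*Polynomial approximation.* As a function of $z$, each factor is a Möbius map with modulus one on $\partial\mathbb D$ and a real pole to the left of $-a$. For $r\le a/2$, it is therefore bounded by $1+Cr$ on $|z-1|\le1+r$. So $|1-q_*|\le t^{Cr}$ there.

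Truncate the Taylor series of $q_*(z)/z$ about $1$ at a large multiple of $\log t$, and multiply by $z$. This gives a real polynomial $q$ with $|q-q_*|\le|z|/t$ on $|z-1|\le1+a/4$. By (7) and (9), $V(q)=c_\star\log t+O(1)$.

*Condition (8).* On the circle in (8), put $\nu:=1/2-\operatorname{Re}(1/z)$. It is bounded below by a positive constant depending on $r$. By (9), there is $\nu_0\in(0,1/2)$, independent of $r$, such that for large $t$,

$$
|1-q_*(z)|\le\prod_l\frac{x_l+\nu}{x_l-\nu}\le t^{0.7\nu}\qquad\text{if }\nu\le\nu_0 .
$$

The left side of (8) is thus at most $Ct^{1/2-0.3\nu}$ if $\nu\le\nu_0$, and at most $Ct^{1/2-\nu_0+Cr}$ otherwise. Choose $r$ small and apply Lemma 5.1. ∎

As $a\to0$ with $b$ fixed, $c_\star\sim1/(\pi a)$. In the spherical design with a wide range of scales, no redesign of the value weights improves on the constant-step bound by more than a factor of about $\pi/2$.

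### 5.2 Removing the mask removes the logarithm

**Proposition 5.3 (Parametric rate without the mask).** *In either design, replace $A$ by the unmasked softmax matrix on the same $t$ tokens. Then some stack of width two and depth $O(\log t)$ has excess risk at most $C/t$, uniformly on $[a,b]$.*

The proof is given in Appendix A.5.

## 6 Conclusion

A causal stack of covariance readouts can adapt to an unknown covariate scale, but it pays a factor $\log t$ in risk for doing so. Suppressing the bias across an interval of scales forces large weights on the noisy labels. For spherical covariates the least possible cost is given by (1), and Zolotarev's functions attain it. The unmasked stack has no logarithmic cost.

**Scope and limitations.** As in the construction of Xu and Fang, all layers share the same queries and keys, and the value pathway is linear. The lower bound does not cover nonlinear MLPs or layers that modify the covariates. It requires label noise, fixed dimension, and depth at most a small power of $t$. For Gaussian covariates, the lower bound and the separation from unmasked attention hold for $b\le1/4$. The matching order is proved for $b\le1/40$, and we do not determine the exact Gaussian constant.

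## References

- N. I. Akhiezer. *Elements of the Theory of Elliptic Functions.* AMS, 1990.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- H. W. Bode. *Network Analysis and Feedback Amplifier Design.* Van Nostrand, 1945.
- A. Brown, P. R. Halmos and A. L. Shields. Cesàro operators. *Acta Sci. Math. (Szeged)* 26, 1965.
- X. Cheng, Y. Chen and S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. ICML, 2024.
- B. D. Chowdhury. Lost in the middle at birth: an exact theory of transformer position bias. arXiv:2603.10123, 2026.
- N. Ding, T. Levinboim, J. Wu, S. Goodman and R. Soricut. CausalLM is not optimal for in-context learning. ICLR, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
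- H. Xu and G. Fang. Self-attention as a covariance readout: a unified view of in-context learning and repetition. arXiv:2605.10466, 2026.
- N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

# Appendix

## A Proofs

Write $\kappa_j:=\kappa(u_j,u_j)=\|\phi_j\|^2$ and $M_j:=M(u_j)$. Given $u_j$, the events $u_j^\top u_i\ge0$ for $i<j$ are independent, each of probability at least $1/2$. Hence

$$
Z_j\ge\kappa_j\ge1,\qquad\mathbb P(Z_j<j/4)\le Ce^{-cj}. \tag{10}
$$

In particular, every moment of $j/Z_j$ is bounded uniformly in $j$.

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Put $X_j':=\phi_j\phi_j^*/(jM_j)$ and split

$$
X_j-Y_j=(X_j-X_j')+(X_j'-T/j)+(T/j-Y_j).
$$

The last term has norm at most $j^{-2}$. The middle terms are independent, centred Hilbert–Schmidt operators.

**Gaussian design.** Since $\rho\le1/4$, both $2\rho-\rho^2$ and $\frac32(\rho+\rho^2)$ are below $1/2$. Thus $\mathbb E[\kappa_j^2/M_j^2]$ and $\mathbb E[\kappa_j^{3/2}M_j^3]$ are bounded.

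For $j\ge2$, put $\hat M:=(Z_j-\kappa_j)/(j-1)$ and $x:=\kappa_j/((j-1)\hat M)$. Given $u_j$, the variance of $\hat M$ is at most $M_j^4/(j-1)$. Jensen's inequality gives $\mathbb E[\hat M^{-p}\mid u_j]\le M_j^{p^2}$ for $p>0$. Since $|x/(1+x)-x|\le x^{3/2}$,

$$
\|X_j-X_j'\|=\Big|\frac{x}{1+x}-\frac{\kappa_j}{jM_j}\Big|
\le x^{3/2}+\frac{\kappa_j|\hat M-M_j|}{(j-1)\hat MM_j}+\frac{2\kappa_j}{j^2}.
$$

By Cauchy–Schwarz, the conditional mean of the right side is at most $Cj^{-3/2}\kappa_j^{3/2}M_j^3$. Applying Doob's inequality to the middle terms, we obtain

$$
\mathbb E\max_{i\le l\le m\le t}\Big\|\sum_{j=l}^m(X_j-Y_j)\Big\|\le Ci^{-1/2}.
$$

The same estimates give $\mathbb E\sum_{j\le t}\|X_j\|\le C\log t$ and $\mathbb E|Z_t/(tM_t)-1|\le Ct^{-1/2}$. Markov's inequality and a union bound over dyadic $i$ finish this case.

**Spherical design.** The kernel is bounded above and below, so $\|X_j\|\le C/j$. For independent centred Hilbert-space vectors with $\|\xi_j\|\le c_j$, Pinelis (1994) gives

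$$
\mathbb P\Big(\Big\|\sum\xi_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum c_j^2}\Big).
$$

Hence, outside an event of probability at most $Ct^2e^{-c\log^2t}$, we have for all $j$ and all $l\le m\le t$

$$
|Z_j-jM_j|\le C\sqrt j\log t,\qquad\Big\|\sum_{j=l}^m(X_j'-T/j)\Big\|\le Cl^{-1/2}\log t .
$$

The first bound gives $\|X_j-X_j'\|\le Cj^{-3/2}\log t$. So $\mathcal G_\Lambda$ holds for large $t$. ∎

*Proof of Lemma 3.2.* Put

$$
\Delta:=\Lambda i^{-1/2},\qquad E_m:=\sum_{j=i}^m(X_j-Y_j),\qquad \nu_m:=\|X_m\|+\|Y_m\|,
$$

with $E_{i-1}=0$. For $m\ge i$, the operators $E_m,X_m,Y_m$ have norm at most $2\Delta$. Also $\sum_m\nu_m\le2\Lambda$. Since $R\Delta$ is small, all the inverses below exist, and Neumann expansion gives

$$
(I-\zeta E_m)(I-\zeta X_m)^{-1}=I-\zeta E_{m-1}+\zeta Y_m+O(R^2\Delta\nu_m).
$$

Therefore

$$
Q_m:=(I-\zeta E_m)(I-\zeta X_m)^{-1}(I-\zeta E_{m-1})^{-1}=e^{\zeta Y_m}+O(R^2\Delta\nu_m).
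$$

The product $Q_t\cdots Q_i$ telescopes to $(I-\zeta E_t)\Pi_i$. Since $\|e^{\zeta Y_m}\|\le(\frac{m+1}m)^{(\operatorname{Re}\zeta)_+}$, this product differs from $e^{\zeta s_iT}$ by at most

$$
e^{s_i(\operatorname{Re}\zeta)_+}\big(e^{CR^2\Delta\Lambda}-1\big).
$$

Multiply by $(I-\zeta E_t)^{-1}=I+O(R\Delta)$. The operators $T/j$ satisfy the same hypotheses as the $X_j$, which covers $\Pi_i^\circ$. ∎

### A.2 Proof of Theorem 4.1

**Setup and notation.** Let $K=t^{o(1)}$ bound the degree. Fix $\gamma\in(0,1)$ and put

$$
n:=\lceil t^\gamma\rceil,\qquad\ell:=s_n,\qquad\mathcal G:=\mathcal G_\Lambda\ \text{ with }\ \Lambda:=(K\log t)^{10}.
$$

Define

$$
N:=\max_{[0,\ell]}|g(\tau)|e^{-\tau/2},\qquad
J(\rho):=\sum_mp_m\int_0^{p_m\ell}g(\tau)^2e^{-\tau/p_m}d\tau .
$$

Markov's inequality on unit subintervals gives $|g'(\tau)|\le CK^2Ne^{\tau/2}$ on $[0,\ell]$. So $|g|e^{-\tau/2}\ge N/2$ on an interval of length $c/K^2$. Since $p_0=1$,

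$$
N^2\le CK^2J(\rho). \tag{11}
$$

For $n\le i<t$, set

$$
\bar W_i:=\frac{\langle\phi_t,g(s_iT)\phi_i\rangle}{tM_t},\qquad\text{so that}\qquad
|\bar W_i|\le\frac{CN\sqrt{\kappa_t\kappa_i}}{\sqrt{ti}}. \tag{12}
$$

Apply Lemmas 3.2 and 3.3 to $F=\Pi_i-e^{\zeta s_iT}$ with $s=\max(s_i,1)$. Together with (5) and the bound on $Z_t$ in $\mathcal G$, this gives

$$
|W_i-\bar W_i|\le t^{-1/2+o(1)}\,\frac{N\sqrt{\kappa_t\kappa_i}}{i}\qquad\text{on }\mathcal G. \tag{13}
$$

**Step 1: The variance dominates $J$.** The numerator of $\bar W_i$ is symmetric in $u_t$ and $u_i$. Using $M_t^{-2}+M_i^{-2}\ge2/(M_tM_i)$,

$$
t^2\,\mathbb E\bar W_i^2\ge\operatorname{tr}\big(T^2g(s_iT)^2\big)=\sum_mp_m^2\,g(p_ms_i)^2 .
$$

For $0<p\le1$, the function $x\mapsto g(p\log\frac{t+1}x)^2$ has derivative at most $CK^2N^2t/x^2$ in absolute value on $[n,t+1]$. Comparing the sum over $i$ with an integral yields

$$
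t\sum_{n\le i<t}\mathbb E\bar W_i^2\ge J-\frac{CK^2N^2}{n}.
$$

By (12), Hölder's inequality, Lemma 3.1 and (11),

$$
t\sum_{n\le i<t}\mathbb E[\bar W_i^2\mathbf 1_{\mathcal G^c}]\le CN^2\,\mathbb P(\mathcal G^c)^{1/3}\log t=o(J).
$$

By (13) and (11),

$$
t\sum_{n\le i<t}\mathbb E[(W_i-\bar W_i)^2\mathbf 1_{\mathcal G}]\le t^{o(1)}N^2/n=o(J).
$$

The triangle inequality in $L^2$ and (3) now give

$$
t\,\mathcal R_t(q,\rho)\ge(1-o(1))\,\sigma^2J(\rho). \tag{14}
$$

The hypothesis of the theorem and (11) then imply $N\le t^{o(1)}$.

**Step 2: The bias is a Laplace transform.** By (3), $\mathbb E|\sum_{i<t}W_if_i-f_t|\le t^{-1/2+o(1)}$. The early tokens are controlled by the variance term of (3):

$$
\mathbb E\Big|\sum_{i<n}W_if_i\Big|\le\Big(n\,\mathbb E\sum_{i<t}W_i^2\Big)^{1/2}\le t^{-(1-\gamma)/2+o(1)} .
$$

For the remaining tokens, (13) shows that replacing $W_i$ by $\bar W_i$ costs at most $t^{-1/2+o(1)}$ in $L^1(\mathcal G)$.

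Given $u_t$, the variables $\bar W_if_i$ are independent. By (2) and (4), their means are $\rho g(\rho s_i)f_t/t$. By (12), their expected conditional variances sum to at most $t^{-1+o(1)}$. Since $\mathbb E[|f_t|\mathbf 1_{\mathcal G}]\ge c$, we conclude that

$$
\Big|1-\frac\rho t\sum_{n\le i<t}g(\rho s_i)\Big|\le t^{-(1-\gamma)/2+o(1)} .
$$

The derivative of $x\mapsto g(\rho\log\frac{t+1}x)$ is at most $t^{1/2+o(1)}x^{-3/2}$ in absolute value. Hence

$$
\frac\rho t\sum_{n\le i<t}g(\rho s_i)=\int_0^{\rho\ell}g(\tau)e^{-\tau/\rho}d\tau+O(t^{-1/2+o(1)}).
$$

Extending the integral to $[0,\ell]$ changes it by at most $CNe^{-\ell/2}$. Thus $S(\zeta):=1-\int_0^\ell ge^{-\zeta\tau}d\tau$ satisfies

$$
\sup_{[1/b,1/a]}|S|\le t^{-(1-\gamma)/2+o(1)},\qquad\sup_{\operatorname{Re}\zeta\ge1/2}|S|\le1+N\ell\le t^{o(1)} .
$$

**Step 3: Every eigenvalue pays.** Lemma 4.3 gives, for every fixed $\theta>1/a$,

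$$
\int_0^\ell g^2e^{-2\theta\tau}d\tau\ge\big((1-\gamma)c_\star-o(1)\big)\log t. \tag{15}
$$

Fix $\rho$ and $m$, and choose $\theta>\max(1/a,1/p_m)$. The part of this integral beyond $p_m\ell$ is at most $N^2e^{-p_m\ell}=o(1)$. Hence the $m$-th term of $J(\rho)$ is at least $p_m((1-\gamma)c_\star-o(1))\log t$.

Sum over $m$ using Fatou's lemma and $\sum_mp_m=D(\rho)$. Then apply (14) and let $\gamma\downarrow0$. ∎

### A.3 Proof of Proposition 4.4

Suppose such depths exist, and run Appendix A.2 with $\gamma=1/2$. Then $N\le t^{o(1)}$ and (15) holds. For $\theta\ge\eta/2$, identity (7) bounds the left side of (15) by $\eta K$. Hence $K\ge c\log t$.

Comparing coefficients shows that $1-\int_0^\tau g=L_K(\eta\tau)$, where $L_K$ is the Laguerre polynomial. So $y(x):=e^{-x/2}L_K(x)$ satisfies $y(0)=1$ and

$$
|y(x)|+|y'(x)|\le t^{o(1)}e^{-(1-1/\eta)x/2}\qquad(0\le x\le\ell). \tag{16}
$$

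In particular, $\int_0^1y^2\ge t^{-o(1)}$.

Laguerre's equation reads $(xy')'+(K+\frac12-\frac x4)y=0$. Define

$$
F(x):=(xy')^2+x\big(K+\tfrac12-\tfrac x4\big)y^2 .
$$

Then $F(0)=0$, and $F'=(K+\frac12-\frac x2)y^2\ge y^2$ on $[0,K]$. At $x=\min(K,\ell)\ge c\log t$, this gives $F(x)\ge t^{-o(1)}$. But (16) gives $F(x)\le t^{-c'}$ for some $c'>0$, a contradiction. ∎

### A.4 Proof of Lemma 5.1

**Setup and notation.** Let $H_{ji}:=\mathbf 1_{i\le j}/j$ be the Cesàro matrix. Let $e_m$ be orthonormal eigenvectors of $T$ for the eigenvalues $p_m$, and put $\psi_m:=\langle e_m,\phi\rangle/\sqrt{p_m}$. Then $\mathbb E[\psi_m\psi_l/M]=\mathbf 1_{m=l}$. The path expansion behind (5) gives

$$
W_i^\circ:=\frac{\langle\phi_t,q[\Pi_i^\circ]\phi_i\rangle}{tM_t}
=\frac1{M_t}\sum_m[q(p_mH)]_{ti}\,\psi_m(u_t)\psi_m(u_i). \tag{17}
$$

Define also

$$
\tilde q(z):=\frac{q(z)-q(\rho)}{z-\rho}-\frac{q(\rho)}\rho .
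$$

This polynomial vanishes at $0$ and satisfies $|\tilde q|\le C(1+|q|)$ outside the interior of $\mathbb D$. By the maximum principle it is bounded on $\mathbb D$. Write $\tilde W_i$ and $\tilde W_i^\circ$ for its weights.

**Step 1: Comparison with Cesàro weights.** We claim that, for some $c>0$ and all $i\le t$,

$$
\|q[\Pi_i^\circ]\|\le Ct^{1/2-c},\qquad\|W_i-W_i^\circ\|_{L^4}\le Ct^{-1/2-c}\,i^{-1/2}, \tag{18}
$$

and likewise for $\tilde q$. The argument is the same for both polynomials.

For a circle $\Gamma$ enclosing $[0,1]$, and for $\Pi=\Pi_i$ or $\Pi_i^\circ$,

$$
q[\Pi]=\frac1{2\pi\mathrm i}\oint_\Gamma q(z)z^{-2}\,\Pi(1/z)\,dz. \tag{19}
$$

If $\operatorname{Re}\zeta\le\theta$ with $\theta\in[0,1/2]$, then

$$
\|(I-\zeta X_j)^{-1}\|\le e^{2\theta\|X_j\|},\qquad\|\Pi_i^\circ(\zeta)\|\le C(t/i)^\theta. \tag{20}
$$

Put $\Xi_i(\zeta):=\|(t/Z_t)\Pi_i(\zeta)-\Pi_i^\circ(\zeta)/M_t\|$.

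*Case (i).* Take the circle of (8). On it, $\zeta=1/z$ is bounded and $\operatorname{Re}\zeta<1/2$. The first bound in (18) follows from (8), (19) and (20).

For the second, take $\Lambda=\log^2t$ and $n=\lceil t^\gamma\rceil$. On $\mathcal G_\Lambda$, Lemma 3.2 gives

$$
\Xi_i\le t^{o(1)}i^{-1/2}\,t^{(\operatorname{Re}\zeta)_+}\qquad(i\ge n).
$$

For $i<n$, factor out $\Pi_n$ and bound the other factors by (20) and $\|X_j\|\le C/j$. This gives $\Xi_i\le Cn^Ci^{-1/2}t^{(\operatorname{Re}\zeta)_+}$, with an exponent $C$ independent of $\gamma$. Off $\mathcal G_\Lambda$ we have $\Xi_i\le t^C$, which is negligible by Lemma 3.1. Choosing $\gamma$ small and using (8) and (19) proves (18).

*Case (ii).* Since $b\le1/40$, the variable $\kappa_j$ is bounded in $L^{16}$. Take $\Gamma=\{|1-\eta z|=1+1/K\}$. On it, $|q|\le1+e$, $|\zeta|\le K$ and $\operatorname{Re}\zeta\le\eta/2$. The first bound in (18) again follows from (19) and (20).

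For the second, note that

$$
\|X_j\|\le\min(1,4\kappa_j/j)+\mathbf 1_{Z_j<j/4}.
$$

The first terms are independent, bounded by $1$, and have means at most $C/j$. The sum of the indicators has an exponential tail by (10), because it can reach $m$ only if some indicator with $j\ge m$ is nonzero. For small $\eta$, Cauchy–Schwarz therefore gives

$$
\mathbb E\exp\Big(32\eta\sum_{j=i}^t\|X_j\|\Big)\le C(t/i)^{C\eta}.
$$

By (20) and the moments of $t/Z_t$, it follows that $\|\Xi_i\|_{L^{16}}\le C(t/i)^{1/4}$ for small $\eta$.

Now take $\Lambda=t^{1/16}$. For $i\ge\sqrt t$, Lemma 3.2 gives $\Xi_i\le t^{-1/8+o(1)}(t/i)^{1/4}$ on $\mathcal G_\Lambda$, and $\mathbb P(\mathcal G_\Lambda^c)\le Ct^{-1/17}$. For $i<\sqrt t$, we have $(t/i)^{1/4}\le t^{-1/8}(t/i)^{1/2}$. In both ranges, $\|\Xi_i\|_{L^8}\le Ct^{-c}(t/i)^{1/2}$. Equation (19) and Hölder's inequality now give (18).

**Step 2: Label noise.** Let $\tau_i$ be the $i$-th largest of $t$ independent standard exponential variables. Their independent spacings give $\mathbb Ee^{\zeta p\tau_i}=\prod_{j=i}^t(1-\zeta p/j)^{-1}$ for small $\zeta$. Thus

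$$
[q(pH)]_{ti}=\frac pt\,\mathbb E\,g(p\tau_i).
$$

For $0<p\le1$, Jensen's inequality gives

$$
\sum_i[q(pH)]_{ti}^2\le\frac{p^2}t\int_0^\infty g(ps)^2e^{-s}ds\le\frac{pV(q)}t .
$$

By (17) and orthonormality in $u_t$,

$$
\mathbb E\sum_{i<t}(W_i^\circ)^2\le\frac{V(q)}{t\min M}\sum_mp_m\,\mathbb E\psi_m^2\le\frac{\bar D\,V(q)}t .
$$

By (18), $\mathbb E\sum_i(W_i-W_i^\circ)^2=o(1/t)$. This proves the required bound on the second term of (3).

**Step 3: Reducing the signal term.** It remains to show that $\sum_{i<t}W_if_i-f_t$ is $O(t^{-1/2})$ in $L^2$. Put $\mathbf f:=(f_j)_{j\le t}$ and $\delta:=(A-\rho I)\mathbf f$. By the definition of $\tilde q$,

$$
\sum_{i<t}W_if_i-f_t=(q(\rho)-1)f_t-W_tf_t+\frac{q(\rho)}\rho\,\delta_t+\sum_{j\le t}\tilde W_j\delta_j. \tag{21}
$$

Let

$$
h(u,v):=\frac{\kappa(u,v)\,(f(v)-\rho f(u))}{M(u)},\qquad\bar\delta_j:=\frac1j\sum_{i<j}h(u_j,u_i).
$$

By (2), $\mathbb E_vh(u,v)=0$. Moreover,

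$$
\delta_j-\bar\delta_j=\frac j{Z_j}\Big[\Big(M_j-\frac{Z_j}j\Big)\bar\delta_j+\frac{(1-\rho)\kappa_jf_j}j\Big].
$$

The Marcinkiewicz–Zygmund inequality, applied given $u_j$, shows that $\bar\delta_j$ and $M_j-Z_j/j$ are $O(j^{-1/2})$ in $L^{12}$. Hence

$$
\|\delta_j\|_{L^4}\le Cj^{-1/2},\qquad \|\delta_j-\bar\delta_j\|_{L^4}\le C/j .
$$

These bounds and (18) show that the first three terms of (21) are $O(t^{-1/2})$ in $L^2$. They also show that the last term equals

$$
\sum_{i<j<t}\xi_{ij},\qquad\xi_{ij}:=\frac{\tilde W_j^\circ\,h(u_j,u_i)}j,
$$

up to an $L^2$ error $O(t^{-1/2-c}\log t)$.

**Step 4: Hoeffding decomposition.** Put $h_m(v):=\mathbb E_u[\psi_m(u)h(u,v)]$. These functions are centred, and Bessel's inequality gives $\sum_m\mathbb Eh_m^2\le\mathbb E[M(u)h(u,v)^2]\le C$. For $i<t$ and $i\le j\le t$, define

$$
\pi_{ij}:=\frac{\langle\phi_t,\ \tilde q[\Pi_j^\circ]\,\mathbb E_u[\phi(u)h(u,u_i)]\rangle}{jtM_t}
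=\frac1{jM_t}\sum_m[\tilde q(p_mH)]_{tj}\,\psi_m(u_t)h_m(u_i).
$$

By (18), both $\xi_{ij}$ and $\pi_{ij}$ have $L^2$ norm at most $Ct^{-1/2-c}/j$.

For $i<j<t$, the difference $\xi_{ij}-\pi_{ij}$ is centred in each of $u_i$ and $u_j$ separately. These differences are therefore orthogonal, and their sum has second moment $O(t^{-1-2c}\log t)$. The terms $\pi_{ij}$ with $j\in\{i,t\}$ have total $L^2$ norm $O(t^{-1/2-c}\log t)$. It thus suffices to bound

$$
\mathbb E\Big(\sum_{i<t}\sum_{j=i}^t\pi_{ij}\Big)^2\le\sum_m\mathbb Eh_m^2\sum_i[\tilde q(p_mH)H]_{ti}^2 .
$$

Direct multiplication gives $(I-H)(I-H)^\top=\operatorname{diag}(1-1/j)$. Hence $\|I-p_mH\|\le1$, and von Neumann's inequality gives $\|\tilde q(p_mH)\|\le\max_{\mathbb D}|\tilde q|\le C$. The matrix $H$ commutes with $\tilde q(p_mH)$, and its last row has squared norm $1/t$. The right side above is therefore at most $C/t$. ∎

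### A.5 Proof of Proposition 5.3

**Step 1: The filter.** Take $K=\lceil8a^{-2}\log t\rceil$ and

$$
q(x):=\mathbb P\big(\mathrm{Bin}(K,x)\ge aK/2\big).
$$

Markov's inequality gives $q(x)^2\le q(x)\le2x/a$ on $[0,1]$. Hoeffding's inequality gives $1-q(x)\le1/t$ for $x\ge3a/4$. Consequently,

$$
|1-q(x)|\le\frac1t+\frac4a|x-\rho|\qquad(0\le x\le1).
$$

**Step 2: A weighted risk bound.** Let $\hat A$ be the unmasked matrix and $\hat Z_j$ its row normalizers, so that $\hat Z_t=Z_t$. In the norm $\|x\|_*^2:=\sum_j\hat Z_jx_j^2$, the matrix $\hat A$ is self-adjoint with spectrum in $[0,1]$. For the coordinate vectors $\mathbf e_i$, the spectral theorem gives

$$
\|q(\hat A)\mathbf e_i\|_*^2\le\frac{2\kappa_i}a,\qquad
\|(I-q(\hat A))\mathbf f\|_*\le\frac{\|\mathbf f\|_*}t+\frac4a\|(\hat A-\rho I)\mathbf f\|_* .
$$

The prediction error is

$$
\mathcal E=-[(I-q(\hat A))\mathbf f]_t-[q(\hat A)]_{tt}f_t+\sum_{i<t}[q(\hat A)]_{ti}\varepsilon_i .
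$$

Put $\delta_t:=[(\hat A-\rho I)\mathbf f]_t$. The positions are exchangeable, so

$$
\mathbb E[Z_t\mathcal E^2]\le C\big(t^{-2}\,\mathbb E[Z_tf_t^2]+\mathbb E[Z_t\delta_t^2]+\mathbb E[\kappa_tf_t^2]+\sigma^2\,\mathbb E\kappa_t\big).
$$

In both designs, $\kappa_t\in L^p$ for $p<2$ and $\kappa(u,v)\in L^p$ for $p<4$. This bounds every term except $\mathbb E[Z_t\delta_t^2]$.

For that term, write $Z_t\delta_t=(1-\rho)\kappa_tf_t+B$, where $B:=\sum_{i<t}\kappa(u_t,u_i)(f_i-\rho f_t)$. By (2), $\mathbb EB^2\le Ct$. Also $\|B\|_{L^3}\le Ct$. Since

$$
Z_t\delta_t^2\le2\kappa_tf_t^2+2B^2/Z_t,
$$

the bounds (10) give $\mathbb E[Z_t\delta_t^2]\le C$. Hence $\mathbb E[Z_t\mathcal E^2]\le C$.

**Step 3: Removing the weight.** The event $\{Z_t\ge t/4\}$ therefore contributes at most $C/t$ to $\mathbb E\mathcal E^2$. The coefficients of $q$ have absolute sum at most $3^K\le t^C$, and $\hat A$ is stochastic. So

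$$
|\mathcal E|\le|f_t|+t^C\max_i|w_i| .
$$

The noise is independent of $Z_t$, and $f$ has moments of all orders. By (10), the complementary event contributes $o(1/t)$. ∎
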